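# Rigid Grammars in the Associative-Commutative Lambek Calculus: the Exact Boundary of Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of (Costa Florêncio, 2003) states that rigid grammars in **LP** and **LP**$_\emptyset$ cannot be learned from strings. The construction given there relies on the product, and the product-free case was left open.

This paper determines, for both calculi and every alphabet of at least four symbols, exactly which restrictions on order, primitive types and product make learning possible. The rigid (or $k$-valued) grammars of order at most $r$ over $m$ primitive types are learnable if and only if $r+\pi+\min(m,2)\le 3$, where $\pi=1$ if product is allowed and $\pi=0$ otherwise. Non-learnability already holds without product, with one slash, one primitive type and two symbols.

## 1 Introduction

Classical categorial grammars with at most $k$ types per symbol are learnable from strings (Kanazawa, 1996), in the sense of identification in the limit from positive data (Gold, 1967). Negative results were obtained for rigid grammars in the Lambek calculus **L** (Foret and Le Nir, 2002a; 2002b) and in its non-associative version **NL** (Béchet and Foret, 2003). The commutative calculi were treated in (Costa Florêncio, 2003), using grammars of order 3 with product, three primitive types and three symbols. We know of no later strengthening of that result.

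We replace it by a classification. The table gives the largest order for which rigid or $k$-valued grammars are learnable.

| | one primitive type | two or more |
|---|---|---|
| without product | 2 | 1 |
| with product | 1 | 0 |

Section 3 constructs a limit point one order above each entry, and Section 4 proves learnability at each entry. The four limit points and the two positive results in the left column are new. In the right column, the upper positive result follows from Kanazawa's work and the lower one is trivial.

Our proofs do not use the construction of (Costa Florêncio, 2003). That construction contains an error, explained at the end of Section 2, so they also repair the proof of the original theorem.

## 2 The Lambek Calculus

The types $A/B$ and $B\backslash A$ are interderivable in **LP**. We therefore use one slash, written $B\multimap A$, and all our grammars are unidirectional. Antecedents are multisets. They must be non-empty in **LP** and may be empty in **LP**$_\emptyset$. The axioms are $q\vdash q$ for primitive $q$, and the rules are

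$$\frac{\Pi\vdash B\quad \Gamma,A\vdash C}{\Gamma,\Pi,B\multimap A\vdash C}\,[\multimap L]\qquad \frac{\Gamma,B\vdash A}{\Gamma\vdash B\multimap A}\,[\multimap R]$$

$$\frac{\Gamma,A,B\vdash C}{\Gamma,A\bullet B\vdash C}\,[\bullet L]\qquad \frac{\Gamma\vdash A\quad\Pi\vdash B}{\Gamma,\Pi\vdash A\bullet B}\,[\bullet R].$$

Cut is admissible, so $[\multimap R]$ and $[\bullet L]$ are invertible (van Benthem, 1991). Unless stated otherwise, everything below holds for both calculi.

We write $(B_1,\dots,B_h)\multimap A$ for $B_1\multimap(\cdots\multimap(B_h\multimap A))$, which is $A$ when $h=0$. Further, $A^n$ is a list of $n$ copies of $A$, and $A^{\bullet n}$ is their product.

A grammar $G$ over a finite alphabet $\Sigma$ is *$k$-valued* if it assigns at most $k$ types to each symbol, and *rigid* if it is 1-valued. A string is in $L(G)$ if some choice of types for its symbols derives the distinguished primitive type $s$.

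**Definition 1** *Primitive types have order $0$, and*

$$o(B\multimap A)=\max(o(B)+1,o(A)),\qquad o(A\bullet B)=\max(o(A),o(B)).$$

*The class $\mathcal G_k(r,m,\pi)$ consists of the $k$-valued grammars over $\Sigma$ whose types have order at most $r$ and are built from $m$ fixed primitives, including $s$. Product is allowed if $\pi=1$ and forbidden if $\pi=0$. Here $1\le k<\infty$, while $r$ and $m$ may be $\infty$.*

We use the *count invariant* of (van Benthem, 1991). For a primitive $q$, let $\#_q$ be $1$ on $q$ and $0$ on other primitives. Extend it additively to products and multisets, and put $\#_q(B\multimap A)=\#_qA-\#_qB$. If $\Gamma\vdash A$, then $\#_q\Gamma=\#_qA$.

Two standard descriptions of derivations are needed. The first is the long normal form. Every product-free type can be written as

$$A=(\Delta_1\multimap q_1,\dots,\Delta_h\multimap q_h)\multimap q \tag{1}$$

with $q,q_1,\dots,q_h$ primitive. We call $q$ its *head*.

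**Lemma 2** *Let $\Gamma$ be product-free and $q$ primitive. Then $\Gamma\vdash q$ iff $\Gamma=A,\Gamma_1,\dots,\Gamma_h$, where $A$ is as in (1) and $\Gamma_j,\Delta_j\vdash q_j$ for all $j$. In* **LP** *the $\Gamma_j$ must be non-empty.*

**Proof:** Sufficiency follows by $[\multimap R]$ and $[\multimap L]$. For necessity, use induction on a cut-free derivation. An axiom gives $h=0$. Otherwise the last rule is $[\multimap L]$, with premises $\Pi\vdash B$ and $\Gamma',A'\vdash q$. Decompose the second premise. If the selected type is $A'$, select $B\multimap A'$ instead and invert $[\multimap R]$ in the first premise. If $A'$ lies in some $\Gamma_j$, apply $[\multimap L]$ to the $j$-th sequent. □

Iterating the lemma gives a *tree* with root $A$, whose $j$-th subtree derives $\Gamma_j,\Delta_j\vdash q_j$. Each member of $\Gamma$ labels exactly one node. The other nodes are *hypotheses*, coming from the lists $\Delta_j$. A hypothesis is *open* in a subtree if it occurs in that subtree and was introduced above it. In particular, all of $\Delta_j$ is open in the $j$-th subtree. If $\Gamma$ has order at most 2, all hypotheses are primitive and hence are leaves.

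The second description is the familiar reading of Horn formulas as Petri net transitions (see Kanovich, 1995).

**Lemma 3** *Let $\Gamma$ have order at most 1. Then $\Gamma\vdash s$ iff $\Gamma$ can be rewritten to the single type $s$ by steps of two kinds:*

- splitting: *replace $A\bullet B$ by $A,B$;*
- firing: *replace $B\multimap A$, together with the primitive factors of $B$, by $A$.*

**Proof:** Read backwards, a step is an instance of $[\bullet L]$, or an instance of $[\multimap L]$ whose left premise follows from axioms by $[\bullet R]$.

Conversely, all succedents in a cut-free derivation of $\Gamma\vdash s$ have order 0, so $[\multimap R]$ does not occur. By induction, each antecedent rewrites to the primitive factors of its succedent. For $[\multimap L]$, rewrite $\Pi$ to the factors of $B$, fire, and continue with the right premise. The other cases are immediate. □

**LP** grammars are related to branching vector addition systems in (Pshenitsyn, 2022), where it is also shown that product can be eliminated. That translation increases the number of types per symbol, so it does not settle our questions.

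We now explain why a new construction is needed even when product is allowed. In (Costa Florêncio, 2003), the symbol whose repetitions are to be bounded receives a type built by Lifting, in our notation $Q=(p,\,p\multimap p)\multimap p$. But the following are successively derivable in **LP**:

$$Q,p,p\multimap p\vdash p,\qquad Q,p\multimap p\vdash p\multimap p,\qquad Q,Q,p,p\multimap p\vdash p,\qquad Q,Q\vdash Q.$$

The third sequent is obtained by cutting the second into the first. A symbol of type $Q$ can therefore be repeated at will in any sentence containing it. Lemmas 5 and 10 of that paper describe finite languages in which this symbol occurs, so they fail for $n\ge1$.

## 3 The construction of limit points

**Definition 4** *A class of languages has a* limit point *if it contains a strictly increasing sequence $L_0\subset L_1\subset\cdots$ and also its union.*

A class with a limit point cannot be learned, even by a non-computable learner (see Kanazawa, 1998). We write $\langle \mathtt a,\mathtt c^i\rangle^{\rm perm}$ for the set of permutations of $\mathtt{ac}^i$.

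### 3.1 One primitive type

The first construction uses a type that forces the tree to branch. Only a bounded supply of types is available to end the branches.

**Definition 5** *Let*

$$B=(s,s)\multimap s,\qquad C=(B,B,s,s,s)\multimap s,\qquad \Theta_n=B^{n+1},s^{n+2}.$$

*For $n\ge1$ define*

$$\begin{array}{lll}
G_n: & \mathtt a\mapsto(\Theta_n\multimap s)\multimap s, & \mathtt c\mapsto C,\\
G_*: & \mathtt a\mapsto(s\multimap s)\multimap s, & \mathtt c\mapsto s\multimap s,\\
G'_n: & \mathtt a\mapsto B^{\bullet(n+1)}\bullet s^{\bullet(n+2)}, & \mathtt c\mapsto C,\\
G'_*: & \mathtt a\mapsto s, & \mathtt c\mapsto s\multimap s.
\end{array}$$

**Lemma 6** *$\Theta_n,C^i\vdash s$ iff $i\le n$.*

**Proof:**

1. Let $i\le n$. We have $\Theta_0\vdash s$, and also $C,B,B,s\vdash B$ and $B,B,s\vdash B$. Start from the first sequent, and cut $i$ times with the second and $n-i$ times with the third.

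2. A tree for $\Theta_n,C^i\vdash s$ has exactly $i+n+1$ inner nodes, those labelled $B$ or $C$. The first two subtrees of a $C$-node each have at least two open hypotheses, so their roots are inner nodes. This gives $2i$ distinct inner nodes. The root of the whole tree is a further one. Hence $2i+1\le i+n+1$. □

**Lemma 7** *Let $\epsilon=1$ for* **LP** *and $\epsilon=0$ for* **LP**$_\emptyset$. *Then*

$$L(G_n)=\bigcup_{\epsilon\le i\le n}\langle\mathtt a,\mathtt c^i\rangle^{\rm perm},\qquad L(G_*)=\bigcup_{i\ge\epsilon}\langle\mathtt a,\mathtt c^i\rangle^{\rm perm}.$$

*The same holds for $G'_n$ and $G'_*$, with $0$ in place of $\epsilon$.*

**Proof:** In all four grammars the type of $\mathtt a$ has $s$-count 1 and the type of $\mathtt c$ has $s$-count 0. Every sentence thus contains exactly one $\mathtt a$.

1. The claim for $G'_*$ is now clear. For $G'_n$ it follows from Lemma 6 and the invertibility of $[\bullet L]$.

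2. For $G_*$, note that $(s\multimap s)^i\vdash s\multimap s$ for $i\ge1$. By Lemma 2, the string $\mathtt a$ is generated in **LP**$_\emptyset$ and not in **LP**.

3. Consider a tree for a sentence of $G_n$. If its root were a $C$-node, one of the first two subtrees would not contain the type of $\mathtt a$. That subtree would derive $C^j,s,s\vdash s$ for some $j$, against the count invariant. So the root is the type of $\mathtt a$. By Lemma 2, $\mathtt{ac}^i$ is generated iff $i\ge\epsilon$ and $\Theta_n,C^i\vdash s$. Now apply Lemma 6. □

### 3.2 Order one, with product

Here each $\mathtt c$ borrows a copy of $p$, and can return it only after borrowing has become impossible.

**Definition 8** *For $n\ge1$ let*

$$R=s\multimap(s\bullet p),\qquad D_n=p^{\bullet n}\multimap s,\qquad E_n=(p^{\bullet n}\bullet s)\multimap s,$$

$$F_n=p^{\bullet(n+1)}\multimap(p^{\bullet n}\bullet R),$$

*and define*

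$$H_n:\quad \mathtt a\mapsto p^{\bullet 2n}\bullet D_n\bullet E_n,\qquad \mathtt c\mapsto F_n.$$

**Lemma 9** *$L(H_n)=\bigcup_{0\le i\le n}\langle\mathtt a,\mathtt c^i\rangle^{\rm perm}$.*

**Proof:** The $s$-count again forces exactly one $\mathtt a$. We apply Lemma 3 to $p^{2n},D_n,E_n,F_n^i$. Products may be split as soon as they appear.

1. Let $i\le n$. Fire all copies of $F_n$, which leaves $2n-i$ copies of $p$. Fire $D_n$ and then the $i$ copies of $R$. What remains is $p^n,s,E_n$, which rewrites to $s$.

2. In a successful rewriting, $D_n$ and all copies of $F_n$ fire. Before $D_n$ fires there is no $s$, so only copies of $F_n$ can fire. Each lowers the number of $p$'s by one and leaves at least $n$, so at most $n$ of them fire.

   After $D_n$ has fired there are always at most $n$ copies of $p$, because each $R$ only returns the copy taken by the $F_n$ that released it. Thus no further $F_n$ can fire, and $i\le n$. □

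### 3.3 Order two, without product

**Definition 10** *For $n\ge1$ let $J_n$ be the following grammar, shown with the counts of its types.*

| symbol | type | $\#_p$ | $\#_s$ |
|---|---|---|---|
| $\mathtt v$ | $(p^2,s^n)\multimap p$ | $-1$ | $-n$ |
| $\mathtt u$ | $((p^3,s^{2n-1})\multimap p)\multimap s$ | $2$ | $2n$ |
| $\mathtt b$ | $((p^4,s)\multimap p,\ p^4)\multimap p$ | $0$ | $1$ |
| $\mathtt a$ | $(p\multimap s,\ p,\ s)\multimap s$ | $0$ | $-1$ |

*Let $J_*$ be $J_1$ with the type of $\mathtt a$ replaced by $(p,s)\multimap p$, which has the same counts.*

Write $|\sigma|_{\mathtt a}$ for the number of occurrences of $\mathtt a$ in a string or tree $\sigma$, and put

$$M=\{\sigma : |\sigma|_{\mathtt v}=2|\sigma|_{\mathtt u}\ge4,\ \ |\sigma|_{\mathtt b}=|\sigma|_{\mathtt a}+1\},$$

$$M_n=\{\sigma\in M : |\sigma|_{\mathtt u}\ge3\ \text{ or }\ |\sigma|_{\mathtt b}\le n\}.$$

**Lemma 11** *$M_n\subseteq L(J_n)\subseteq M_{4n}$, and $L(J_*)=M$.*

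**Proof:**

1. The Appendix gives derivations showing $M_n\subseteq L(J_n)$ and $M\subseteq L(J_*)$.

2. Let $\sigma$ be generated by $J_n$ or $J_*$. The counts give $|\sigma|_{\mathtt v}=2|\sigma|_{\mathtt u}$ and $|\sigma|_{\mathtt b}=|\sigma|_{\mathtt a}+1$. So a tree for $\sigma$ has a $\mathtt b$-node. The first subtree $T$ of any $\mathtt b$-node derives $p$ and has at least four open hypotheses $p$. Its $p$-count gives
$$|T|_{\mathtt v}-2|T|_{\mathtt u}\ge3. \tag{2}$$
Hence the even number $|\sigma|_{\mathtt v}$ is at least 4, and $\sigma\in M$.

3. It remains to bound $|\sigma|_{\mathtt b}$ when $\sigma\in L(J_n)$, $|\sigma|_{\mathtt u}=2$ and $|\sigma|_{\mathtt v}=4$.

   The first subtree of an $\mathtt a$-node derives $s$ and has an open hypothesis $p$. Its root is therefore not a leaf, and is an $\mathtt a$-node or a $\mathtt u$-node. By induction, every $\mathtt a$-node has a $\mathtt u$-node below it.

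   By (2), the first subtree of a $\mathtt b$-node contains no $\mathtt u$, and hence no $\mathtt a$. It also contains at least three of the four $\mathtt v$'s. Any two such subtrees therefore intersect, so they are nested. The largest one, $T$, contains all $\mathtt b$-nodes except its own parent.

   Let $j\ge1$ be the number of open hypotheses $s$ in $T$. The $s$-count gives $j+|T|_{\mathtt b}=n|T|_{\mathtt v}\le4n$. Thus $|\sigma|_{\mathtt b}=|T|_{\mathtt b}+1\le4n$. □

**Theorem 12** *The languages of each of $\mathcal G_1(3,1,0)$, $\mathcal G_1(2,1,1)$ and $\mathcal G_1(1,2,1)$ have a limit point if $|\Sigma|\ge2$. Those of $\mathcal G_1(2,2,0)$ have one if $|\Sigma|\ge4$.*

**Proof:** By Lemmas 7 and 9, the sequences $L(G_n)$, $L(G'_n)$ and $L(H_n)$ increase strictly. Their unions are $L(G_*)$, $L(G'_*)$ and $L(G'_*)$ respectively. By Lemma 11,

$$L(J_n)\subseteq M_{4n}\subsetneq M_{5n}\subseteq L(J_{5n}).$$

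So $L(J_1),L(J_5),L(J_{25}),\dots$ increases strictly, with union $M=L(J_*)$. In each case the grammars lie in the stated class. □

**Corollary 13** *Rigid, product-free, unidirectional grammars with one primitive type and two symbols are not learnable from strings, in* **LP** *or in* **LP**$_\emptyset$.

Two symbols is the minimum. By the count invariant, a rigid grammar over $\{\mathtt a\}$ generates $\emptyset$ or $\{\mathtt a\}$.

## 4 The learnable classes

**Definition 14** *A class of languages has* infinite elasticity *if there are strings $\sigma_0,\sigma_1,\dots$ and languages $L_1,L_2,\dots$ in the class such that $\sigma_0,\dots,\sigma_{n-1}\in L_n$ and $\sigma_n\notin L_n$ for all $n\ge1$. Otherwise it has* finite elasticity.

We apply these terms to classes of grammars through their languages, and use three published results.

- **(F1)** An effectively enumerable class of grammars with uniformly decidable membership and finite elasticity is learnable by a computable learner (Wright, 1989; Motoki et al., 1991).
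- **(F2)** Suppose that a relation $\rho$ relates each string to finitely many strings, possibly over another alphabet. If $\mathcal L$ has finite elasticity, so has $\{\rho^{-1}[L]:L\in\mathcal L\}$ (Kanazawa, 1996).
- **(F3)** The $k$-valued classical categorial grammars over a finite alphabet have finite elasticity (Kanazawa, 1996).

A $k$-valued language is the projection of a rigid language over $\Sigma\times\{1,\dots,k\}$ that uses the same types. By (F2), it is enough to prove finite elasticity for rigid grammars over arbitrary finite alphabets.

Let $G$ assign types $T_1,\dots,T_d$ to $d$ symbols. We identify a string with its vector $x\in\mathbb N^d$ of multiplicities, and write $\Gamma_x$ for the corresponding multiset of types. Call $x$ *positive* if all its coordinates are positive. Call it *balanced* for $G$ if $\#_q\Gamma_x=\#_qs$ for every primitive $q$.

**Lemma 15** *Suppose $\mathcal G_1(r,m,\pi)$ has infinite elasticity. Then there are grammars $G_1,G_2,\dots$ in this class, all assigning types to the same $d$ symbols, and positive vectors $x_0\le x_1\le\cdots$ in $\mathbb N^d$, such that for all $n\ge1$*

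$$x_0,\dots,x_{n-1}\in L(G_n),\qquad x_n\notin L(G_n),\qquad x_n\text{ is balanced for }G_n. \tag{3}$$

**Proof:** Start from Definition 14. Its conditions survive passing to a subsequence of the pairs $(x_n,G_n)$. We may thus assume that all $x_n$ involve the same symbols, and discard the other symbols. By Dickson's lemma we may also assume $x_0\le x_1\le\cdots$.

The affine hulls of $\{x_0,\dots,x_n\}$ in $\mathbb Q^d$ are eventually constant. So for large $n$, the vector $x_n$ is an affine combination of $x_0,\dots,x_{n-1}$. These are balanced for $G_n$, hence so is $x_n$. Drop an initial segment. □

Condition (3) is also preserved by passing to subsequences.

### 4.1 One primitive type and order one, with product

The next proof cuts walks into blocks, a device from scheduling theory (Abdel-Wahab and Kameda, 1978).

**Lemma 16** *Let $G\in\mathcal G_1(1,1,1)$. If $x\in L(G)$ is positive and $y\ge x$ is balanced, then $y\in L(G)$.*

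**Proof:** By currying, we may assume that every implication in $G$ has the form $s\multimap A$. Take a rewriting of $\Gamma_x$ to $s$, as in Lemma 3.

With each member of $\Gamma_x$ associate a *walk*: record $+1$ whenever this member releases a copy of $s$, and $-1$ whenever one of its implications fires. The sum of the walk is the $s$-count of the member. The rewriting gives a shuffle of these walks whose running total, starting from 0, is never negative.

Give each additional member of $\Gamma_y$ the walk of a member of $\Gamma_x$ with the same type. This is possible because $x$ is positive. Members interact only through the available copies of $s$. It therefore suffices to shuffle the enlarged family of walks so that the running total is never negative. The final total is 1 because $y$ is balanced.

Cut each walk, at a position where its partial sum is greatest, into an *ascent* and a *descent*.

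*Claim.* Suppose some walks have a shuffle that stays non-negative when started from $c\ge0$. Then so have their ascents, even if each is taken an arbitrary positive number of times.

To prove this, cut each ascent into *blocks* at all positions where the partial sum is at least as large as every earlier one. Each block has non-negative sum. Execute the blocks without interruption, in the order in which the given shuffle completes them.

Consider a step of one ascent, performed at time $\tau$ in the given shuffle. When this step is performed in the new order, every other walk has completed at least the blocks it had completed by time $\tau$. Its partial sum is then at least the largest value it had reached by time $\tau$. So the running total is at least what it was at time $\tau$.

To accommodate extra copies, repeat each block immediately after its first execution. Blocks have non-negative sums, so each repetition, and each later block, starts at least as high as required. This proves the claim.

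Apply the claim to the original walks with $c=0$. Apply it also, with $c=1$, to the walks read backwards with signs changed, cutting them at the same positions. We obtain a non-negative shuffle of all ascents for $\Gamma_y$ starting from 0, and one of all reversed descents starting from 1. The walks for $\Gamma_y$ sum to 1, so these two shuffles end at the same value. The first, followed by the reverse of the second, is the shuffle we need. □

### 4.2 One primitive type and order two, without product

Let $G\in\mathcal G_1(2,1,0)$, and put $A_j=s^j\multimap s$. Every type of $G$ has the form $(A_{k_1},\dots,A_{k_h})\multimap s$. Let $K$ be the largest $k_i$ occurring in these types, or $0$ if there is none. Neither $K$ nor $h$ is bounded over the class, and this is the difficulty.

Put $f(x)=1-\#_s\Gamma_x$, and let $e_t$ be the $t$-th unit vector.

**Definition 17** *A vector $x\in\mathbb N^d$ is a* phrase *of $G$ if $\Gamma_x\vdash A_j$ for some $j\ge0$. Necessarily $j=f(x)$.*

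*A vector $z\in\mathbb N^d$ is a* pump *of $G$ if $x+z$ is a phrase whenever $x$ is a phrase with $f(x)\ge K$ and $f(x+z)\ge K$.*

*A pump is* elementary *if it has the form $e_t+w_1+\dots+w_l$, where $l\ge0$ and the $w_i$ are non-zero phrases.*

Thus $L(G)$ is the set of phrases $x$ with $f(x)=0$.

**Lemma 18**

1. *Sums of pumps are pumps.*
2. *If $x\in L(G)$ is positive, $z$ is a pump and $x+z$ is balanced, then $x+z\in L(G)$.*
3. *Every non-zero phrase $w$ has a decomposition $w=e_t+w_1+\dots+w_l$, with non-zero phrases $w_i$, such that every $w-w_i$ is an elementary pump. If $l=0$, then $w$ itself is an elementary pump.*

**Proof:**

1. Let $z,z'$ be pumps, and let $x$ be a phrase with $f(x)\ge K$ and $f(x+z+z')\ge K$. The function $f$ is affine. If one of the two pumps does not decrease $f$, add that one first. If both decrease $f$, add them in either order. In both cases the intermediate value is at least $K$, so each addition yields a phrase.

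2. Since $x$ and $x+z$ are balanced, adding $z$ does not change $f$. If $K=0$, apply the definition of a pump to $x$.

   Let $K\ge1$. As $x$ is positive, some node in a tree for $\Gamma_x\vdash s$ has the argument $A_K$. It is supplied by a derivable sequent $\Gamma_y,s^j\vdash A_K$. Then $y$ is a phrase with $f(y)=K+j$. For $y\ne0$ this follows by $[\multimap R]$, and for $y=0$ the count invariant forces $j=0$.

   Hence $y+z$ is a phrase with the same value of $f$, and inversion gives $\Gamma_{y+z},s^j\vdash A_K$. Substituting this for the original subderivation yields $\Gamma_{x+z}\vdash s$. No antecedent becomes empty.

3. Apply Lemma 2 to $\Gamma_w,s^{f(w)}\vdash s$. Since $w\neq0$, the selected type is a member $T_t$ of $\Gamma_w$.

   If $T_t=s$, then $w=e_t$. This is a pump: $f(x+e_t)\ge0$ implies $f(x)\ge1$, and for $j\ge1$ the sequent $\Gamma_x\vdash A_j$ gives $\Gamma_x,s\vdash A_{j-1}$.

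   Otherwise $T_t=(A_{k_1},\dots,A_{k_h})\multimap s$ with $h\ge1$, and
$$w=e_t+y_1+\dots+y_h,\qquad \Gamma_{y_i},s^{j_i}\vdash A_{k_i}.$$
The non-zero $y_i$ are phrases, and we take them as $w_1,\dots,w_l$. Any phrase $x$ with $f(x)\ge K$ satisfies $\Gamma_x,s^{f(x)-k_i}\vdash A_{k_i}$. It can therefore replace $y_i$ as the $i$-th argument, which shows that $x+(w-y_i)$ is a phrase. So each $w-y_i$ is a pump, and it has the form required of an elementary one. If $l=0$, then $w=w-y_1$. □

The next proof shows that, along a sequence of grammars, the elementary pumps that persist generate a finitely generated monoid. The use of embeddings to find pumpable differences is familiar from Petri net theory (Jančar, 1990).

Recall that a quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $a_i\preceq a_j$ with $i<j$. We use two classical theorems.

- Finite sequences over a wqo are wqo, where one sequence is below another if it is termwise below a subsequence of it (Higman, 1952).
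- Finite trees with labels from a finite set are wqo under embedding (Kruskal, 1960). Here $T$ embeds in $T'$ if it embeds in an immediate subtree of $T'$, or if their roots have the same label and the immediate subtrees of $T$ embed in distinct immediate subtrees of $T'$.

**Lemma 19** *$\mathcal G_1(2,1,0)$ has finite elasticity.*

**Proof:** Suppose not, and take $x_n$ and $G_n$ from Lemma 15. Let $W_n$ be the set of non-zero phrases of $G_n$, and $Z_n$ the set of its elementary pumps.

By a diagonal argument, pass to a subsequence along which membership of each fixed vector in $W_n$, and in $Z_n$, is eventually constant. Let $W$ and $Z$ be the limit sets. By (3), every $x_i$ lies in $W$. Let $P$ be the additive monoid generated by $Z$, and write $x\preceq y$ if $y-x\in P$. This is a partial order on $\mathbb N^d$.

Only finitely many vectors lie coordinatewise below a given one, and on these $W_n,Z_n$ agree with $W,Z$ for large $n$. Consequently Lemma 18(3) holds with $W$ and $Z$ in place of the non-zero phrases and the elementary pumps. For the same reason, each member of $Z$ is a unit vector plus a sum of members of $W$.

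*Step 1: $W\subseteq P$.* Decompose $w\in W$ as in Lemma 18(3). If $l=0$, then $w\in Z$. Otherwise $w-w_1\in Z$, and $w_1\in P$ by induction on the sum of the coordinates.

*Step 2: $(W,\preceq)$ is a wqo.* Fix one decomposition for each $w\in W$. Define a tree $\tau(w)$ with root label $t$ and immediate subtrees $\tau(w_1),\dots,\tau(w_l)$. By Kruskal's theorem it suffices to show that $w\preceq w'$ whenever $\tau(w)$ embeds in $\tau(w')$. We use induction on $\tau(w')$.

If $\tau(w)$ embeds in some $\tau(w'_i)$, then $w\preceq w'_i\preceq w'$, because $w'-w'_i\in Z$. Otherwise the root labels agree, and there is an injection $g$ with $w_i\preceq w'_{g(i)}$ for all $i$. Then

$$w'-w=\sum_i\,(w'_{g(i)}-w_i)+\sum_{j\notin\operatorname{im}g}w'_j,$$

which lies in $P$ by Step 1.

*Step 3: $P$ is generated by a finite subset of $Z$.* Represent each member of $Z$ by an index $t$ and a finite sequence over $W$. By Step 2 and Higman's theorem, every infinite sequence in $Z$ has an earlier and a later term with the same index, such that the first representing sequence is below the second. The calculation just displayed shows that their difference lies in $P$. So $(Z,\preceq)$ is a wqo.

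Let $I$ be the set of non-zero members of $P$ that are not sums of two non-zero members of $P$. Then $I$ generates $P$, is contained in $Z$, and is an antichain for $\preceq$. Hence $I$ is finite.

*Step 4: the contradiction.* Choose $N\ge1$ such that $I\subseteq Z_n$ for all $n\ge N$. By Lemma 18(1), every member of $P$ is a pump of $G_n$ for all $n\ge N$. By Step 2 there are $N\le i<j$ with $x_j-x_i\in P$. Now $x_i\in L(G_j)$ is positive, and $x_j$ is balanced for $G_j$. Lemma 18(2) gives $x_j\in L(G_j)$, contrary to (3). □

### 4.3 The classification

**Theorem 20** *The following hold for* **LP** *and for* **LP**$_\emptyset$*, and for every $k\ge1$.*

1. *If $r+\pi+\min(m,2)\le3$, then over every finite alphabet $\mathcal G_k(r,m,\pi)$ has finite elasticity and is learnable from strings by a computable learner.*
2. *If $r+\pi+\min(m,2)\ge4$ and $|\Sigma|\ge4$, then the languages of $\mathcal G_k(r,m,\pi)$ have a limit point, and the class is not learnable from strings by any learner. Unless $r=2$ and $\pi=0$, it is enough that $|\Sigma|\ge2$.*

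**Proof:**

1. There are four maximal triples $(r,m,\pi)$, and we may assume $k=1$ when proving finite elasticity.

   - $(2,1,0)$ is Lemma 19.
   - For $(1,1,1)$, Lemma 16 applied to $G_1$, $x_0$ and $x_1$ contradicts (3).
   - For $(1,\infty,0)$, the trees of Lemma 2 have no hypotheses. So each language is the permutation closure of the language of the classical grammar with the same types. Apply (F3) and (F2).
   - For $(0,\infty,1)$, Lemma 3 shows that all sentences have length one. There are thus only finitely many languages.

   Membership is decidable by cut-free proof search, so (F1) applies.

2. The class contains one of the four classes of Theorem 12. Unless $r=2$ and $\pi=0$, it contains one of the first three. □

## 5 Conclusion

Over four or more symbols, the learnability of $k$-valued **LP** and **LP**$_\emptyset$ grammars under the restrictions studied here is decided by one inequality. Allowing product lowers the largest learnable order by one, and so does allowing a second primitive type. Further primitive types, the value of $k$ and the admission of empty antecedents make no difference.

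One case concerning very small alphabets is not settled here: product-free grammars of order two, with at least two primitive types, over two or three symbols. Nor have we classified non-rigid grammars over a single symbol. Finally, Lemma 19 gives no bound on the amount of data that a learner needs.

## 6 Appendix: Derivations

These derivations complete the proof of Lemma 11. Write $[q;i,j]$ for a derivable sequent $\Gamma,p^i,s^j\vdash q$, where $\Gamma$ holds the types of the symbols used so far. We start from the axiom $[p;1,0]$. Reaching $[s;0,0]$ shows that the symbols used, in any order, form a sentence.

In $J_n$ the following steps are available.

| symbol added | from | to | condition |
|---|---|---|---|
| $\mathtt v$ | $[p;i,j]$ | $[p;i+1,j+n]$ | |
| $\mathtt v$ | $[s;i,j]$ | $[p;i+2,j+n-1]$ | |
| $\mathtt u$ | $[p;i,j]$ | $[s;i-3,j-2n+1]$ | $i\ge3,\ j\ge2n-1$ |
| $\mathtt b$ | $[p;i,j]$ | $[p;i,j-1]$ | $i\ge4,\ j\ge1$ |
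| $\mathtt a$ | $[s;i,j]$ | $[s;i,j+1]$ | $i\ge1$ |

In each step the given sequent supplies one argument of the new type, and axioms supply the others. The last three steps first apply $[\multimap R]$. We use them only when $\Gamma$ is non-empty, so they are valid in **LP**.

Let $\sigma\in M$, and put $l=|\sigma|_{\mathtt u}$ and $t=|\sigma|_{\mathtt b}\ge1$.

1. If $l=2$ and $t\le n$, use
$$[p;1,0]\xrightarrow{\mathtt v^3}[p;4,3n]\xrightarrow{\mathtt b^t}[p;4,3n-t]\xrightarrow{\mathtt u}[s;1,n-t+1]$$
$$\xrightarrow{\mathtt a^{t-1}}[s;1,n]\xrightarrow{\mathtt v}[p;3,2n-1]\xrightarrow{\mathtt u}[s;0,0].$$

2. If $l\ge3$, use
$$[p;1,0]\xrightarrow{\mathtt v^3\mathtt u}[s;1,n+1]\xrightarrow{\mathtt a^{t-1}}[s;1,n+t]\xrightarrow{\mathtt v^2}[p;4,3n+t-1]$$
$$\xrightarrow{\mathtt b^t\mathtt u}[s;1,n]\xrightarrow{(\mathtt v^2\mathtt u)^{l-3}}[s;1,n]\xrightarrow{\mathtt{vu}}[s;0,0].$$
Together with case 1, this proves $M_n\subseteq L(J_n)$.

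3. In $J_*$ we have $n=1$, and the step for $\mathtt a$ leads from $[p;i,j]$ to $[p;i,j+1]$. Take the derivation above with the given $l$ and a single $\mathtt b$. It does not use $\mathtt a$, so it is valid in $J_*$. After the initial $\mathtt v^3$, insert $(\mathtt{ab})^{t-1}$, which leads from $[p;4,3]$ to $[p;4,3]$. This proves $M\subseteq L(J_*)$.
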